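# The Value of Hierarchy in Quadratic Program Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The same mathematical programs can be connected by many different networks, and each network has its own equilibrium. This work determines which network is best for independent Gaussian least-squares costs with an arbitrary common covariance. Every acyclic network is stochastically dominated in efficiency by each chain extending it. The law of a chain is found exactly, as is the best chain. In large problems, the bottom node of a chain pays less than every node of any network in which a positive fraction of the pairs is unordered. Past an explicit size, all costs diverge in any network with a bounded number of layers, while they stay bounded in a chain. For unrestricted convex quadratic costs, the possible dependence of costs on the network is characterized up to closure: the classical advantage of commitment is the only general law. Finally, Laine's constellation game is solved without its box constraints, for all networks on any number of nodes. Every added relation is shown to benefit every node.

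**Keywords:** Multilevel · Equilibrium · Random Games · Price of Anarchy

## 1 Introduction

The subject of this article is the price that decision-makers pay for the way they are arranged. A Mathematical Program Network (MPN), introduced by Laine [1], places optimization problems on a directed graph, with each node anticipating the responses of its descendants. The edgeless graph gives a Nash game, and a path gives a multilevel program. Laine simulated one four-node game on all 47 distinct configurations. Every configuration improved on the Nash game, and the bottom of the chain did better than the top of the star. The role of the configuration in general was left open.

The order of play has mostly been studied in games of a special form. The advantage of committing ahead of all other players is classical [2, 3]. Sequential play improves the price of anarchy in several combinatorial games [4]. Zhou and Chen [5] showed that it is beneficial in network games with strategic complements, and Zhou [6] proved that a chain is the best hierarchy in a signaling model of teams. Hinnosaar [7] solved a price-setting game on every transitive acyclic network, and there added influence reduces welfare. These last three results are the closest to the present ones. They rely on the sign of the interactions or on a scalar aggregate. For general costs, recent work is computational. It searches over total orders [8], or solves a game with a given structure [9, 10].

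The objective here is to compare all acyclic networks without such structure. For $N$ scalar nodes, each with $m$ random least-squares terms, the findings are as follows. Costs are normalized so that the best decision fixed in advance has expected cost $1$.

- The price of anarchy of a chain has law $1+\chi^2_N/\chi^2_m$. That of every other network is stochastically larger (Theorem 5.1). Its mean is infinite if there are two or more sources (Theorem 5.3).
- Every node of a large chain pays about $1+N/m$. If $I$ pairs are unordered, every node pays more by a factor of at least about $\exp(mI/(m+N)^3)$ (Theorem 5.4).
- With a fixed number $L$ of layers and $N\ge Lm$, the cost of every node diverges (Theorem 5.5). This covers Nash, single-leader/multi-follower, and multi-leader/multi-follower games.

Theorem 5.6 shows that some hypothesis on the costs is necessary for conclusions of this kind.

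Notation is fixed in Section 2 and the model in Section 3. Section 4 develops the probabilistic tools, and Section 5 proves the main results. Section 6 treats two examples, and Section 7 discusses limitations.

## 2 Basic Notation

Let $[k]=\{1,\dots,k\}$, and let $P_V$ be the orthogonal projection onto $V$. The relation $X\succeq Y$ means $\Pr(X>\tau)\ge\Pr(Y>\tau)$ for all $\tau$. The symbols $\xi$ and $\chi_k^2$ denote standard normal and chi-square variables, and distinct occurrences in a formula are independent. Positive constants $c,C$ may change between lines. Concentration of $\xi$ and $\chi_k$ is used freely, along with the following facts.

**(F1)** If $X_j\succeq Y_j$ conditionally on the past for each $j$, and the $Y_j$ are independent, then $\sum X_j\succeq\sum Y_j$.

**(F2)** The product $\prod_{t=a+1}^{b}(1+\xi^2/\chi^2_{\kappa+t})$ has the law of $1+\chi^2_{b-a}/\chi^2_{\kappa+a+1}$.

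**(F3)** [11] A sum $S$ of independent $X_j\ge0$ satisfies $\Pr(S\le \mathbb ES-\epsilon)\le\exp(-\epsilon^2/(2\sum\mathbb EX_j^2))$.

**(F4)** [12] Among balls of a given radius, a centered Gaussian measure gives the most mass to the centered one.

**(F5)** [13, square case of Theorem 1.1] For a square matrix $Y$ with singular values $\sigma_k$, and $\lambda>0$, put
$$\phi_\lambda(Y)=\sum_k(\sigma_k^2+m\lambda)^{-1}.$$
Let $S$ be deterministic and $\Xi$ standard Gaussian, both $k\times k$, with $k/m\to\omega\in(0,\infty)$. If the empirical spectral law of $SS^\top$ tends to a probability law $\nu$, then $\phi_\lambda(\sqrt mS+\Xi)$ tends in probability to a number $\phi>0$ satisfying
$$\phi=\omega\int\frac{d\nu(x)}{x/(1+\phi)+(1+\phi)\lambda}.\tag{1}$$

## 3 Formulation

The coordinates of $x\in\mathbb R^n$ are partitioned among $N$ nodes. Node $i$ has $n_i$ private variables, a cost $f^i$, and a feasible set $C^i$.

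An acyclic network is identified with its reachability relation $R$, a strict partial order. Let $B^i=\{j:(i,j)\in R\}$ and $D^i=B^i\cup\{i\}$. A *source* is a node that no node reaches. A *down-set* contains $D^i$ whenever it contains $i$. A *chain* is a total order, and a *completion* of $R$ is a chain containing $R$. A network is *layered* if the nodes are split into ordered layers and each node reaches exactly the nodes in lower layers.

**Definition 3.1 (Equilibrium [1]).** The solution graph $S^i$ consists of the points of $C^i\cap\bigcap_{j\in B^i}S^j$ that locally minimize $f^i$ over this set when the variables of nodes outside $D^i$ are held fixed. An equilibrium is a point of $\bigcap_iS^i$.

**Lemma 3.2.** *Let each $f^i$ be a convex quadratic with Hessian $Q^i$, and let $C^i=\mathbb R^n$. Define, from the bottom up,*
$$U^i=\{v\text{ supported on the variables of }D^i:\ Q^jv\perp U^j\ \ \forall j\in B^i\}.$$
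*Then $S^i=\{x:\nabla f^j(x)\perp U^j\ \forall j\in D^i\}$. If the $C^i$ are replaced by any sets containing an open set $O$, then $S^i\cap O$ does not change.*

*Proof.* Suppose the formula holds on $B^i$. At a point $x\in\bigcap_{j\in B^i}S^j$, node $i$ minimizes a convex function over $x+U^i$. So $x$ is a local minimizer exactly when $\nabla f^i(x)\perp U^i$. The last claim follows by the same induction, since local optimality at a point of $O$ depends only on the feasible points in $O$. ∎

The nodes are unconstrained below, except in Corollary 5.2.

### 3.1 Gaussian Quadratic Program Networks

**Definition 3.3 (Gaussian QPN).** Let $\Sigma$ be any positive definite matrix of order $n+1$. A Gaussian Quadratic Program Network has costs
$$f^i(x)=\|A^iz\|^2,\qquad z=(1,x),$$
where $A^i$ has $m_i>n_i$ rows, and all rows of all nodes are independent with law $\mathcal N(0,\Sigma)$. The *surplus* of node $i$ is $\kappa_i=m_i-n_i$.

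When $\Sigma$ is the identity, all problem data are independent standard normals. The mean cost $\bar f(x)=\mathbb Ef^i(x)/m_i=z^\top\Sigma z$ is the same for every node, and is scaled so that $\min\bar f=1$. The equilibrium $x^*$ will be seen to exist and be unique almost surely. Its *price of anarchy* is
$$T=\bar f(x^*).$$

For Gaussian QPNs, $\mathbb R^{n+1}$ carries the inner product $\langle z,z'\rangle=z^\top\Sigma z'$. Each $A^i$ is then a standard Gaussian linear map. Let $H_D$ be the span of the coordinates belonging to the nodes in $D$, and put $H=H_{[N]}$. The space $U^i$ is regarded as a subspace of $H_{D^i}$. The vector $e=(1,\arg\min\bar f)$ is a unit normal of $H$.

By Lemma 3.2, the equilibrium $z^*=(1,x^*)$ is characterized by
$$\langle z^*,e\rangle=1,\qquad z^*\perp (A^i)^*A^iU^i\quad\forall i,\tag{2}$$
and $T=\|z^*\|^2$.

## 4 Development

The equations in (2) will be revealed one at a time. Each is a noisy copy of a direction chosen by the network. The noise has the same form for every network, which makes the networks comparable.

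For a unit vector $u$ and an integer $\kappa\ge1$, let $\mu_{\kappa,u}$ have density proportional to $|\langle u,y\rangle|^\kappa$ relative to standard Gaussian measure. Under this law $\langle u,y\rangle=\pm\chi_{\kappa+1}$, and $P_{u^\perp}y$ is an independent standard normal vector.

**Lemma 4.1.** *Let $U$ be a fixed subspace of dimension $d$, and let $A$ be standard Gaussian with $d+\kappa$ rows. Using auxiliary randomness, one can choose a basis $y_1,\dots,y_d$ of $A^*AU$ and unit vectors $u_k\in U\cap\{y_1,\dots,y_{k-1}\}^\perp$ with the following properties.*

*(a) Given $u_1,y_1,\dots,u_k$, the vector $y_k$ has law $\mu_{\kappa,u_k}$.*

*(b) There is a standard Gaussian $G$ with $\kappa$ rows, independent of these vectors, such that $\|Az\|=\|GP_{U^\perp}z\|$ for all $z\perp A^*AU$.*

*Proof.* Take a uniformly random orthonormal basis $\theta_1,\dots,\theta_d$ of $AU$, and set $y_k=A^*\theta_k$. Let $G$ be the part of $A|_{U^\perp}$ mapping into $(AU)^\perp$. Since $A|_{U^\perp}$ is independent of $A|_U$, the vectors $P_{U^\perp}y_k$ and the map $G$ are independent standard Gaussians, independent of the $P_Uy_k$. If $z\perp A^*AU$, then $Az\perp AU$. This gives (b).

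Let $Z$ be the $d\times d$ matrix with rows $P_Uy_k$. Its law is invariant under left multiplication by orthogonal matrices, and $Z^\top Z$ is Wishart with $d+\kappa$ degrees of freedom. These two properties determine the law. By the Wishart density formula, $Z$ therefore has density proportional to $|\det Z|^\kappa$ relative to Gaussian measure.

Now $|\det Z|=\prod_k\|P_{U_k}y_k\|$, where $U_k=U\cap\{y_1,\dots,y_{k-1}\}^\perp$. The Gaussian integral of $\|P_{U_k}y\|^\kappa$ depends only on $k$. Hence $y_k$ has conditional density proportional to $\|P_{U_k}y\|^\kappa$. This is the mixture of the laws $\mu_{\kappa,u}$ over uniform unit vectors $u\in U_k$, which gives (a). ∎

Apply this lemma to each node, with $U=U^i$. The space $U^i$ depends only on the vectors $y$ of $B^i$. So the nodes may be revealed in *any* order that lists descendants first, and (a) holds conditionally on everything revealed earlier. The maps $G$ are independent of all the vectors $u$ and $y$.

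The vectors $y$ have a joint density. Almost surely, therefore, $\dim U^i=n_i$ at each stage, and (2) has a unique solution. Two further consequences will be used.

**(O1)** If $j\notin D^i$, then almost surely no vector $u$ of node $i$ is orthogonal to a vector $y$ of node $j$. Indeed, $j$ can be revealed after $i$.

**(O2)** If $D$ is a down-set, the components orthogonal to $H_D$ of its vectors $y$ are independent standard normals, independent of the components in $H_D$. Indeed, its spaces $U^i$ lie in $H_D$ and depend only on the latter components.

**Lemma 4.2.** *Let $y$ have law $\mu_{\kappa,u}$.*

*(a) For a unit vector $w$, $\langle w,y\rangle^2\succeq\xi^2$ conditionally on $P_{w^\perp}y$. The laws are equal if $w\perp u$.*

*(b) For a subspace $V$ of dimension $t\ge1$,*
$$\chi^2_t\preceq\|P_Vy\|^2\preceq\chi^2_{\kappa+t}.$$
*The last two laws are equal exactly when $u\in V$.*

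*Proof.* (a) Write $\langle u,y\rangle=\alpha s+\beta$, where $s=\langle w,y\rangle$, $\alpha=\langle u,w\rangle$, and $\beta$ depends only on $P_{w^\perp}y$. Relative to the law of $|\xi|$, the conditional density of $|s|$ is proportional to $|\beta+\alpha s|^\kappa+|\beta-\alpha s|^\kappa$. This function is even and convex, so it is nondecreasing for $s\ge0$. It is constant if $\alpha=0$.

(b) The lower bound follows from (a) and (F1), applied to an orthonormal basis of $V$.

For the upper bound, choose a unit $w\in V$ with $P_Vu\in\mathbb Rw$. The space $V\cap w^\perp$ is orthogonal to $u$. It therefore contributes a $\chi^2_{t-1}$ that is independent of $\langle w,y\rangle$. Represent $y$ as $\pm A^*Au/\|Au\|$, where $A$ is standard Gaussian with $\kappa+1$ rows. Then $\langle w,y\rangle^2\le\|Aw\|^2$, which is a $\chi^2_{\kappa+1}$.

The equality case follows from $\mathbb E\|P_Vy\|^2=t+\kappa\|P_Vu\|^2$. ∎

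## 5 QPN Equilibrium Costs

### 5.1 The Optimal Network

**Theorem 5.1.** *Consider a Gaussian QPN with network $R$, and fix a completion of $R$. Number the variables $t=1,\dots,n$ from the top of the completion, and let $\kappa(t)$ be the surplus of the node owning variable $t$.*

*(a) The price of anarchy satisfies*
$$T\succeq\prod_{t=1}^n\Big(1+\frac{\xi^2}{\chi^2_{\kappa(t)+t}}\Big),\tag{3}$$
*with equality in law if and only if $R$ is a chain. If all surpluses equal $\kappa$, the right side has the law of $1+\chi^2_n/\chi^2_{\kappa+1}$.*

*(b) A chain whose surpluses are nonincreasing from top to bottom minimizes $\Pr(T>\tau)$ over all acyclic networks, for every $\tau$ and every $\Sigma$.*

For one node, (a) is the classical law of the least-squares prediction error [14]. A chain of $N$ scalar nodes with $m$ rows each thus has the same $T$, in law, as a single planner with $m+N-1$ rows.

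*Proof.* (a) Reveal the pairs $(u_t,y_t)$ in the order $t=n,\dots,1$. Let $F_t=\{y_{t+1},\dots,y_n\}^\perp$, which has dimension $t+1$. Let $w_t$ be the unit vector along $P_{F_t}e$, and put $V_t=F_t\cap e^\perp$. Then $F_t=V_t\oplus\mathbb Rw_t$, and $F_{t-1}$ is the orthogonal complement of $P_{F_t}y_t$ in $F_t$. Consequently
$$\frac{\|P_{F_t}e\|^2}{\|P_{F_{t-1}}e\|^2}=1+X_t,\qquad X_t=\frac{\langle w_t,y_t\rangle^2}{\|P_{V_t}y_t\|^2}.\tag{4}$$
Since $F_0=\mathbb Rz^*$, one has $\|P_{F_0}e\|^2=1/T$. Hence $T=\prod_t(1+X_t)$.

Lemma 4.2 gives $X_t\succeq\xi^2/\chi^2_{\kappa(t)+t}$ conditionally on the past. Taking logarithms, (F1) proves (3).

In a chain, $u_t$ lies in $H$ and is orthogonal to every earlier $y$. So $u_t\in V_t$, both comparisons are equalities, and the $X_t$ are independent.

Otherwise, (O1) gives a step at which $u_t\notin F_t$ almost surely. The upper bound in Lemma 4.2(b) is strict there. So $\mathbb E\log T$ strictly exceeds its finite value for the completion. The last assertion of (a) is (F2).

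(b) The variable $\log(1+\xi^2/\chi^2_k)$ is minus the logarithm of a $\mathrm{Beta}(k/2,1/2)$ variable. By Gauss's integral for the digamma function, its Laplace transform at $s\ge0$ is
$$\exp\Big(-\int_0^\infty(1-e^{-sx})\frac{e^{-kx/2}}{x(1+e^{-x/2})}\,dx\Big).$$
For a chain, $\log T$ is therefore infinitely divisible. Its Lévy density is a fixed positive function times $\sum_te^{-\kappa(t)x/2}e^{-tx/2}$.

By the rearrangement inequality, nonincreasing $\kappa(t)$ minimizes this sum for all $x$ simultaneously. Increasing the Lévy density adds an independent nonnegative variable. So the sorted chain is best among chains, and (a) covers all other networks. ∎

Lemma 3.2 extends the result to constraints.

**Corollary 5.2.** *Let the $C^i$ be arbitrary sets whose interiors contain $\{\bar f\le\tau\}$. The constrained network has an equilibrium with $\bar f\le\tau$ with probability $\Pr(T\le\tau)$. The sorted chain maximizes this probability.*

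The tail of $T$ is determined by the top of the network.

**Theorem 5.3.** *Suppose $R$ is not a chain. Repeatedly remove a node that reaches all other remaining nodes, for as long as one exists. Let $p$ be the number of variables removed, and suppose the removed nodes have surplus greater than $p$. Then, as $\tau\to\infty$,*
$$\Pr(T>\tau)=\Theta(\tau^{-(p+1)/2}).$$
*In particular, $\mathbb ET=\infty$ for every network with at least two sources.*

*Proof.* The remaining down-set $D$ has at least two sources. Write $T=T'T''$, where $T'=\prod_{t>p}(1+X_t)$. For $t\le p$ one has $u_t\in V_t$. So $T''$ is independent of $T'$, and it has a finite moment of order $(p+1)/2$.

The directions of the vectors $y$ of $D$ have a bounded joint density relative to independent uniform directions. For uniform directions, $T'$ has the law of $1+\chi^2_{n-p}/\chi^2_{p+1}$. This proves the upper bound.

At step $t=p+1$, (O1) gives $\alpha:=\|P_{F_t^\perp}u_t\|>0$ almost surely. Relative to Gaussian measure on $F_t$, the conditional density of $P_{F_t}y_t$ at $y$ is
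$$\mathbb E_\xi|\langle u_t,y\rangle+\alpha\xi|^\kappa\big/\,\mathbb E|\xi|^\kappa\ \ge\ \alpha^\kappa,\qquad\kappa=\kappa(t).$$
Thus $\Pr(T>\tau)\ge\mathbb E[\alpha^\kappa]\Pr(\xi^2/\chi^2_{p+1}>\tau)$, which proves the lower bound. ∎

### 5.2 The Cost to Each Node

The next two theorems concern the realized costs $f^i(x^*)$. In both, $n_i=1$ and $m_i=m$ for all $i$, and $\Sigma$ is arbitrary. Node $i$ then has a single pair $(u^i,y^i)$.

For a down-set $D$, let $M_D:H_D\to\mathbb R^D$ have rows $\langle y^i,\cdot\rangle$, and put $M=M_{[N]}$. By (O2) and Lemma 4.1(b),
$$z^*=e+\tilde x,\qquad \tilde x=-M^{-1}b,\qquad f^i(x^*)=\chi^2_{m-1}\big(1+\|P_{(u^i)^\perp}\tilde x\|^2\big).\tag{5}$$
Here $b$ is standard normal and independent of $M$, and $M$ determines each $u^i$ up to sign.

**Theorem 5.4.** *Suppose $1/\Lambda\le N/m\le\Lambda$. Let $I$ be the number of pairs of nodes neither of which reaches the other, and put*
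$$a_R=\Big(1+\frac Nm\Big)\exp\Big(\frac{mI}{(m+N)^3}\Big).$$
*For $0<\epsilon<1$, the following hold with probability at least $1-CN^3e^{-c\epsilon^2N}$, where $c,C$ depend only on $\Lambda$.*

*(a) Every node has $f^i(x^*)/m\ge a_R-\epsilon$.*

*(b) If $R$ is a chain, every node has $f^i(x^*)/m\le1+N/m+\epsilon$.*

*Proof.* Part (b) follows from $f^i(x^*)\le\chi^2_{m-1}T$ and Theorem 5.1. For (a), it may be assumed that $\epsilon\ge N^{-1/2}$, and it suffices to obtain an error of $C\epsilon$.

Keep the notation of (4). Let $k_t$ count the nodes revealed before step $t$ that are not descendants of the node revealed at step $t$. Then $\sum_tk_t=I$ and $t+k_t\le N$.

*Step 1: unordered nodes shorten the projection of $u_t$.* Change the order of revelation so that the descendants of the node at step $t$ come first. They determine $\pm u_t$, which is orthogonal to their vectors $y$. Next reveal the other $k_t$ predecessors. Apply (4) and Lemma 4.2 with $u_t$ in place of $e$. With (F1) and (F2), this gives
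$$\|P_{F_t}u_t\|^{-2}\succeq1+\chi^2_{k_t}/\chi^2_{m+t}.$$
So, except with probability $Ce^{-c\epsilon^2N}$,
$$\|P_{V_t}u_t\|^2\le\frac{m+t}{m+t+k_t}+\epsilon.$$

*Step 2: a lower bound for $T$.* Given the past, write $y_t=g+\alpha u_t$, where $g$ is standard normal and $\alpha=\pm\chi_m-\langle g,u_t\rangle$. Then
$$\|P_{V_t}y_t\|^2=\|P_{V_t}g\|^2+2\alpha\langle P_{V_t}u_t,g\rangle+\alpha^2\|P_{V_t}u_t\|^2.$$
Except with probability $CNe^{-c\epsilon^2N}$, this is at most $q_t+C\epsilon N$ for every $t$, where
$$q_t=t+\frac{m(m+t)}{m+t+k_t}\in[cN,\ m+t].$$
On that event,
$$\log T\ge\sum_t\log\Big(1+\frac{\langle w_t,y_t\rangle^2}{q_t+C\epsilon N}\Big).$$

By Lemma 4.2(a) and (F1), the right side dominates the same sum with independent $\xi^2$ in the numerators. The terms of that sum have mean at least $1/q_t-C\epsilon/N$ and second moment at most $C/N^2$. Moreover,
$$\frac1{q_t}-\frac1{m+t}=\frac{mk_t}{q_t(m+t)(m+t+k_t)}\ge\frac{mk_t}{(m+N)^3}.$$
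Hence $\sum_t1/q_t\ge\log a_R-1/m$. Since $a_R\le C$, (F3) yields
$$\Pr(T\le a_R-C\epsilon)\le CNe^{-c\epsilon^2N}.\tag{6}$$

*Step 3: individual costs.* Fix $i$, write $u=u^i$, and let $a=a_R-C\epsilon-\epsilon$, with $C$ as in (6). Since $z^*\perp y^i$,
$$|\langle u,\tilde x\rangle|\le\frac{\|P_{u^\perp}y^i\|}{|\langle u,y^i\rangle|}\,\|P_{u^\perp}z^*\|.$$
The fraction is at most $C$, except with probability $Ce^{-cN}$. Apart from that exception, the event $\|P_{u^\perp}z^*\|^2\le a$ places $\tilde x$ in the cylinder
$$\|P_{u^\perp}\tilde x\|^2\le a-1,\qquad|\langle u,\tilde x\rangle|\le C.$$

This cylinder is covered by $CN$ balls of squared radius $a-1+\epsilon$. Given $M$, the cylinder is fixed and $\tilde x$ is a centered Gaussian. By (F4), each ball has conditional probability at most $\Pr(T\le a+\epsilon\mid M)$.

Take expectations and apply (6). A union bound over $i$ and the last identity in (5) finish the proof. ∎

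### 5.3 Shallow Networks

For wide networks the gap becomes unbounded. The threshold is of the kind that May found for large random systems [15].

**Theorem 5.5.** *Let $m\to\infty$ with $N=O(m)$.*

*(a) Suppose there are at least $\omega_0m$ sources, where $\omega_0>0$. For each $a>1$ with $a(1-\omega_0)<1$,*
$$\Pr\big(\min_if^i(x^*)/m\ge a\big)\to1.$$

*(b) Suppose the network has a bounded number of layers, one of which has at least $m$ nodes. Then $\min_if^i(x^*)/m\to\infty$ in probability.*

*Proof.* It suffices to argue along subsequences.

Let $Y$ be invertible of order $O(m)$, let $g$ be standard normal, and let $P$ be a projection of corank at most one. By interlacing, $\|PY^{-1}g\|^2$ dominates $\sum_k\xi^2/(\sigma_k^2+m\lambda)$ with one term omitted. For fixed $\lambda,\epsilon>0$, (F3) gives
$$\Pr\big(\|PY^{-1}g\|^2<\phi_\lambda(Y)-\epsilon\big)=O(e^{-cm}).\tag{7}$$
By (5), it remains to bound $\phi_\lambda(M)$ from below.

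Let $D$ be a down-set whose set of sources $W$ has $|W|/m\to\omega>0$. Reveal $D\setminus W$ first. Let $V\subset H_D$ be the common kernel of its rows, and let $Y$ be the restriction of the rows of $W$ to $V$. By the min-max principle, $\phi_\lambda(M_D)\ge\phi_\lambda(Y)$.

Up to the signs of its rows, $Y=\sqrt mS+\Xi+\Delta$. Here $S$ has the already determined rows $P_Vu^i$, and $\Xi$ is standard Gaussian. Each row of $\Delta$ is the corresponding row of $S$ times $\chi_m-\sqrt m-\xi$, so $\mathbb E\|\Delta\|_F^2=O(m)$.

The function $\sigma\mapsto(\sigma^2+m\lambda)^{-1}$ has Lipschitz constant $O(m^{-3/2})$. By the Hoffman–Wielandt inequality, $\Delta$ changes $\phi_\lambda$ by $o(1)$ in probability.

The spectral law of $SS^\top$ has mean at most one. So every sequence of such matrices has a subsequence to which (F5) applies, with $\nu$ of mean at most one. If $1+\phi\le a$, then (1) and Jensen's inequality give
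$$1-\frac1a\ \ge\ \frac{\phi}{1+\phi}\ \ge\ \frac{\omega}{1+a^2\lambda}.$$
When $a(1-\omega)<1$, this is impossible for small $\lambda$, whatever $\nu$ is. Taking $D=[N]$ and slightly increasing $a$ proves (a).

For (b), assume that the number of layers is constant and that their sizes divided by $m$ converge. Call $D$ *critical* if for every $a$ there is a $\lambda>0$ with $\Pr(\phi_\lambda(M_D)\ge a)\to1$. By the preceding argument, the large layer together with all lower layers is critical. It remains to show that a critical union $D$ of bottom layers, with $|D|\ge m$, stays critical when the next layer $W$ is added.

If $|W|=o(m)$, adding $|W|$ rows and columns changes $\phi_\lambda$ by $o(1)$, by interlacing.

Suppose instead that $|W|/m\to\omega>0$. For $i\in W$, let $r^i$ be a unit vector in $H_{D\cup\{i\}}\cap H_D^\perp$. Then $u^i$ is parallel to
$$v^i=r^i-M_D^{-1}g^i,\qquad g^i=(\langle y^j,r^i\rangle)_{j\in D}.$$
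By (O2), each $g^i$ is standard normal and independent of $M_D$. Criticality and (7) give $\min_i\|v^i\|\to\infty$ in probability.

On the other hand, $M_D$ has few very small singular values. Gram–Schmidt orthogonalization and Lemma 4.2(b) give $(\det M_D)^2\succeq\prod_{t\le|D|}\chi^2_t$. So, with probability tending to one,
$$(\det M_D)^2\ge(cm)^{|D|},\qquad\|M_D\|_F^2\le Cm^2.$$
These bounds imply $\sum_k\log^+(m/\sigma_k^2)\le Cm$. Hence, for each $\epsilon>0$, there is a $\delta>0$ such that at most $\epsilon m$ singular values lie below $\delta\sqrt m$.

Thus $M_D^{-1}$ is a matrix of rank at most $\epsilon m$ plus a matrix of norm at most $1/(\delta\sqrt m)$. Also $\max_i\|g^i\|=O(\sqrt m)$ with probability tending to one. After the $v^i$ are normalized, the matrix $S$ for $D\cup W$ is a matrix of rank at most $\epsilon m$ plus one whose rows have norm $o(1)$.

Its spectral law therefore tends in probability to the point mass at zero. Equation (1) becomes $\phi(1+\phi)=\omega/\lambda$, so $D\cup W$ is critical. ∎

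### 5.4 Arbitrary Costs

A *family* consists of $N\ge2$ unconstrained nodes, of any dimensions, whose costs are strictly convex quadratics and which have a unique equilibrium $x(R)$ for every $R$. Its *table* is $c(R,i)=f^i(x(R))$. If $i$ is a source of $R$, let $R^i$ be obtained by letting $i$ reach all other nodes. Inner products in this subsection are the standard ones.

**Theorem 5.6.** *Every table satisfies*
$$c(R^i,i)\le c(R,i)\quad\text{whenever } i \text{ is a source of } R.\tag{8}$$
*Conversely, every real array that satisfies (8) strictly for $R\ne R^i$ is the table of a family.*

*Proof.* Inequality (8) is the classical commitment argument. The conditions of the nodes other than $i$ define the same affine set under $R$ and $R^i$. Under $R^i$, node $i$ minimizes over all of it.

*Reduction.* Tables add under direct sums of families. The cost of any one node can be multiplied by a positive number or shifted by a constant without moving an equilibrium. So the tables form a convex cone. A convex set has the same interior as its closure, and it suffices to show that this closure contains every array satisfying (8).

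Fix $i$. Up to an additive constant, each function $c(\cdot,i)$ satisfying (8) is a nonnegative combination of indicators of sets $\mathcal T$ of two kinds.

1. $\mathcal T=\{R\}$, where $i$ does not reach all other nodes. Put $A=[N]$.
2. $\mathcal T$ consists of the networks in which $i$ is a source and the other nodes form a given network. Let $R$ be the member in which $i$ is isolated, and put $A=[N]\setminus\{i\}$.

In both cases, $R'\in\mathcal T$ exactly when $D^k(R')=D^k(R)$ for all $k\in A$.

Scalar families depending on $\delta$ will be constructed in which $f^i$ is a fixed positive definite form. All networks in $\mathcal T$ will have the same equilibrium, and all others will have $\|x(R')\|=o(\|x(R)\|)$ as $\delta\to0$. Rescaling the costs then gives, in the limit, the indicator of $\mathcal T$ for node $i$ and zero for the other nodes.

*Construction.* Choose an $N\times N$ matrix $M$, with rows $a^k$, whose principal submatrix $M_A$ is singular and has all smaller minors nonzero. In case 2, let column $i$ be the coordinate vector $e_i$, and choose the rest of row $i$ generically.

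For $k\in D$, let $v(k,D)$ be the vector of cofactors of row $k$ in $M_D$, extended by zeros. It is orthogonal to $a^l$ for $l\in D\setminus\{k\}$, and $\langle a^k,v(k,D)\rangle=\det M_D$. By construction:

- $\det M_D=0$ exactly when $D\supseteq A$;
- for $k\in A$, the support of $v(k,D)$ is exactly $D$.

Put $v^k=v(k,D^k(R))$, and choose a source $s\ne i$ of $R$. Let
$$f^k(x)=\tfrac12x^\top Q^kx,\qquad Q^k=a^k(a^k)^\top+K^k,$$
where $K^k$ is symmetric and $K^kv^k=0$. For node $s$ only, replace $a^s$ by $a^s+\delta e_s$ and subtract $x_s$ from the cost.

For any $R'$, define rows $r^k=Q^k\tilde v^k$ from the bottom up. Here $\tilde v^k$ is the cofactor vector on $D^k(R')$ formed from the rows $r^l$, $l\in B^k(R')$. The determinant $\Delta_{R'}$ of these rows is a polynomial in $(K,\delta)$. Where it is nonzero, $U^k=\mathbb R\tilde v^k$ for all $k$, and the equilibrium is unique and continuous in the data.

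*Networks in $\mathcal T$.* For $R$ and small $\delta\ne0$, the rows $r^k$ are nonzero multiples of $a^k$, or of $a^s+\delta e_s$ when $k=s$. With $z=v(s,[N])$, it follows that
$$x(R)=\frac{v^s_s}{\delta z_s\,(\det M_{D^s(R)}+\delta v^s_s)}\;z.$$
Its norm has order $\delta^{-2}$ if $D^s(R)=A$, and order $|\delta|^{-1}$ otherwise. In case 2, the rows of $A$ vanish in column $i$. So $U^i=\mathbb Re_i$ throughout $\mathcal T$, and all members of $\mathcal T$ have this equilibrium.

*Exceptional networks.* Suppose $D^s(R)=A=[N]$, and $R'$ differs from $R$ only in $D^s$. The equations of the other nodes again force $x\in\mathbb Rz$. Here $Q^sz=\delta z_s(a^s+\delta e_s)$ and $\det M_{D^s(R')}\ne0$. So $x(R')$ is unique and is $O(|\delta|^{-1})$, as required.

*Remaining networks.* Choose $k\in A$ with $D':=D^k(R')\ne D^k(R)$, and with $D^k(R)\ne A$ if possible. It will be shown that $\Delta_{R'}(\cdot,0)$ is not the zero polynomial.

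Take $K^k=ww^\top$ with $w\perp v^k$, and set the other $K^l$ to zero. Let $M'$ be $M$ with row $k$ replaced by $Q^kv(k,D')$. Suppose $\det M'_D\ne0$ for $D=[N]$ and for each $D=D^l(R')$ with $l\ne k$. Then, by induction, the $r^l$ are nonzero multiples of the rows of $M'$, and $\Delta_{R'}\ne0$.

If $k\notin D$, then $\det M'_D=\det M_D\ne0$. If $k\in D$, then $D\supseteq D'$ and
$$\det M'_D=\det M_{D'}\det M_D+\langle w,v(k,D')\rangle\langle w,v(k,D)\rangle.$$
There are three cases.

- If $D\ne D^k(R)$, comparison of supports shows that the last term is a nonzero quadratic form on $(v^k)^\perp$.
- If $D=D^k(R)\ne A$, the last term vanishes and the first does not.
- If $D=D^k(R)=A$, then $k=s$ is the only node of $A$ whose descendants changed. No $l\ne k$ has $D^l(R')=A$, so $D=[N]$. This is the exceptional case already treated.

A generic $w$ therefore gives $\Delta_{R'}\ne0$.

Finally, choose $K$ outside the zero sets of these finitely many polynomials, with each $K^k$ positive definite on $(v^k)^\perp$. For small $\delta\ne0$ all costs are strictly convex, and the equilibria of the remaining networks stay bounded. ∎

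## 6 Examples

### 6.1 Constellation Game

The game simulated in [1] is extended here to $N\ge2$ nodes, with its box constraints removed. Its Hessians are deterministic, so it is not a Gaussian QPN.

| Nodes $i\in[N]$ | |
|---|---|
| Private variables | $p^i\in\mathbb R^2$ |
| Cost | $\lVert p^i-g^i\rVert^2+\sum_{j\ne i}\lVert p^j-p^i-r^{i,j}\rVert^2$ |
| Data | $g^i$ and $r^{i,j}$ independent standard normal |

**Theorem 6.1.** *If $R\subsetneq R'$, every node has a strictly smaller expected cost under $R'$ than under $R$.*

*Proof.* The two planar coordinates decouple, so consider one. Set $p_0=0$ and $r_{i0}=-g_i$. Then $f^i=\sum_{k\ne i}(p_k-p_i-r_{ik})^2$, with $k$ ranging over $0,\dots,N$. Put
$$L=N+2,\qquad h_i=N-|B^i|,\qquad\beta_i=1/(Lh_i+1).$$

*The equilibrium.* The space $U^i$ is spanned by the vector equal to $1$ at $i$, to $1/(h_i+1)$ on $B^i$, and to zero elsewhere. The condition of node $i$ is then
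$$\sum_{k\ne i}w_{ik}(p_k-p_i)=\rho_i:=\sum_{k\ne i}w_{ik}r_{ik},\qquad w_{ik}=1-\frac{\mathbf 1[k\in B^i]}{h_i+1}.\tag{9}$$
Indeed, suppose (9) holds on $B^i$. Each $j\in B^i$ gives weight one to all $h_i+1$ indices outside $B^i$. So the stated vector solves the homogeneous equation of $j$. The maximum principle gives uniqueness, both of this vector up to scale and of the equilibrium.

Let $y_k=p_k-\frac1{N+1}\sum_{j=0}^Np_j$ and $Y_D=\sum_{k\in D}y_k$. Equation (9) becomes
$$y_i=\eta_i-\beta_iY_{B^i},\qquad\eta_i=-\beta_i(h_i+1)\rho_i.$$
The $\eta_i$ are independent, with variances $(1-\beta_i)/L$. Define
$$V(D)=L\operatorname{Var}Y_D,\qquad\theta_i=L\operatorname{Var}y_i=1-\beta_i+\beta_i^2V(B^i).$$

Differentiating (9) in $\rho_l$ shows that $\sum_k\mathbb E[(y_k-y_l)r_{lk}]=1$. Also $y_0=-Y_{[N]}$. Expanding the squares gives, for one coordinate,
$$\mathbb Ef^l=N-2+\frac1L\Big(V([N])+\sum_i\theta_i+(N+1)\theta_l\Big).\tag{10}$$

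*Coefficient bounds.* For a down-set $D$, one has $Y_D=\sum_{k\in D}c_k\eta_k$, where
$$c_k+\sum_{i\in D:\,k\in B^i}\beta_ic_i=1.\tag{11}$$
At most $h$ nodes have $h_i\le h$, because a lowest such node has at least $N-h$ descendants outside this group. Hence $\sum_i\beta_i\le L^{-1}\sum_{h\le N}1/h\le3/8$. Induction from the top gives $5/8\le c_k\le1$. In particular $V(D)\le|D|$ and $\theta_i\le1$.

*Adding one pair.* One can pass from $R'$ to $R$ by repeatedly deleting a cover relation not in $R$. So assume $R'=R\cup\{(a,j)\}$, and use primes for $R'$. Write $B=B^a$, $B'=B\cup\{j\}$, $\beta=\beta_a$, and $\beta'=\beta'_a$.

Let $D$ be a down-set of $R'$ containing $a$. By (11), $\delta=c-c'$ is supported on $B'$, where it satisfies
$$\delta_k+\sum_{i\in B':\,k\in B^i}\beta_i\delta_i=\zeta_k:=c_a(\beta'-\beta\mathbf 1[k\in B])>0.$$
Moreover,
$$V(D)-V'(D)=(\beta'-\beta)c_a^2+\sum_{k\in B'}\varphi_k\delta_k,\qquad\varphi_k=(1-\beta_k)(c_k+c_k').$$

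Each $k\in B'$ has $h_k\ge2$. So $\beta_k\le1/9$, $\beta_k|B^k|<1/2$, and $10/9\le\varphi_k\le2$. Define $\psi_k=\varphi_k-\beta_k\sum_{l\in B^k}\psi_l$. Induction from the bottom gives $0<\psi_k\le2$, and interchanging sums gives $\sum\varphi_k\delta_k=\sum\psi_k\zeta_k>0$.

Thus $V'(D)<V(D)$. Down-sets not containing $a$ are unaffected, so no $\theta_i$ with $i\ne a$ increases.

In (10), $\theta_a$ has weight $1$ or $L$. Since $V([N])$ decreases, it suffices to show that $V([N])+L\theta_a$ decreases.

Suppose $h_a\ge3$. Positivity of the coefficients gives $\operatorname{Cov}(Y_B,y_j)\le0$, so $V(B')\le V(B)+1$. Also $\beta'-\beta=L\beta\beta'$, $\beta+\beta'\le1/L$, $\beta'\le2\beta$, and $V(B)\le L-5$. Therefore
$$\theta_a'-\theta_a\le-(\beta'-\beta)\big(1-(\beta+\beta')V(B)\big)+\beta'^2\le-5\beta\beta'+\beta'^2<0.$$

Suppose $h_a=2$. Put $Y=Y_{[N]\setminus\{a\}}$, which does not change, and $Z=\beta_aY_{B^a}$. Then
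$$V([N])+L\theta_a=(L+1)(1-\beta_a)+L\,\mathbb E\big[(Y-Z)^2+LZ^2\big].$$
The first term strictly decreases. Under $R'$ one has $Z=Y/(L+1)$, which minimizes the second. ∎

For $N=4$, formula (10) gives the following reductions relative to the Nash game. Each lies within the confidence interval reported in [1].

| Position | Formula (10) | Simulation in [1] |
|---|---|---|
| Top of the chain | 6.22% | (6.24 ± 0.08)% |
| Bottom of the chain | 5.15% | (5.19 ± 0.11)% |
| Top of the star | 4.62% | (4.64 ± 0.04)% |
| Leader of a single edge | 0.70% | (0.70 ± 0.02)% |

### 6.2 A Harmful Edge

Completing a Gaussian QPN always helps, but adding a single edge need not. Take three scalar nodes and $\Sigma=\operatorname{diag}(1,\Gamma)$. Let $\Gamma$ have unit diagonal, $\Gamma_{12}=1/8$, and $\Gamma_{13}=\Gamma_{23}=1/2$.

As $m\to\infty$, (5) shows that $m(T-1)$ converges in law to $b^\top\Gamma_R^{-1}b$. Here $\Gamma_R$ is the Gram matrix of the limiting vectors $u^i$. With no edges, $\Gamma_R=\Gamma$. The edge $(1,2)$ replaces $u^1=e_1$ by the normalization of $e_1-\Gamma_{12}e_2$. This changes the mean $\operatorname{tr}\Gamma_R^{-1}$ of the limit law by
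$$2\Gamma_{12}(\Gamma^{-1})_{12}=2/35>0.$$
For all large $m$, the edge therefore fails to reduce $T$ stochastically.

## 7 Conclusion

The best network for Gaussian quadratic programs was identified, together with its exact price of anarchy. In large problems its advantage extends to every node, and the advantage over shallow layered networks becomes unbounded. For arbitrary convex quadratic costs, only the commitment inequality survives. In the unconstrained constellation game, every added relation helps everyone.

These results have limits. Constraints are covered only where they are inactive, and the exact laws use Gaussian data. The lower bounds in Theorems 5.4 and 5.5 are not claimed to be sharp. Divergence at bounded depth was proved for layered networks and for networks with at least $m$ sources. Whether it holds for every network of bounded depth, once $N/m$ is large enough, remains open.

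## References

1. F. Laine. Mathematical program networks. arXiv:2404.03767 (2024).
2. T. Başar, G. J. Olsder. *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM (1999).
3. B. von Stengel, S. Zamir. Leadership games with convex strategy sets. *Games Econ. Behav.* 69 (2010).
4. R. Paes Leme, V. Syrgkanis, É. Tardos. The curse of simultaneity. *ITCS* (2012).
5. J. Zhou, Y.-J. Chen. The benefit of sequentiality in social networks. Working paper (2013).
6. J. Zhou. Economics of leadership and hierarchy. *Games Econ. Behav.* 95 (2016).
7. T. Hinnosaar. Price setting on a network. arXiv:1904.06757 (2019).
8. H. Hu, G. Dragotto, Z. Zhang, K. Liang, B. Stellato, J. F. Fisac. Who plays first? Optimizing the order of play in Stackelberg games with many robots. arXiv:2402.09246 (2024).
9. H. Khan et al. Efficiently solving mixed-hierarchy games with quasi-policy approximations. arXiv:2602.01568 (2026).
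10. Janani S K, K. Gupta, U. Topcu, D. Fridovich-Keil. Interleaved information structures in dynamic games: a general framework with application to the linear-quadratic case. arXiv:2603.18407 (2026).
11. A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4 (2003).
12. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6 (1955).
13. R. B. Dozier, J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98 (2007).
14. L. Breiman, D. Freedman. How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78 (1983).
15. R. M. May. Will a large complex system be stable? *Nature* 238 (1972).
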